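\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\renewcommand{\qedsymbol}{$\diamondsuit$}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}

\title[Left invertibility of output-quantized linear systems]{Left invertibility of output-quantized linear systems: two short proofs and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give short, self-contained proofs for the two main results of Dubbini, Piccoli and Bicchi on linear systems with finite inputs and quantized outputs. The first says that left invertibility and left D-invertibility are equivalent when the entries of the dynamic matrix are algebraically independent. The second reads left D-invertibility off a finite graph, when no eigenvalue has modulus one and an attractor avoids the boundary of a strip. A planar example shows that the second statement is false as printed. We prove it with the waiting time allowed to depend on a bound for the difference of the initial states; expansive systems do not need this change. The original hypothesis on invariant subspaces is not needed.
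\end{abstract}

\maketitle

\section{Introduction}

A control system is left invertible when its input can be recovered from its output. For linear systems with exact outputs the question is classical \cite{SM}. Here the inputs come from a finite alphabet, and only the integer parts of some coordinates of the state are observed.

Dubbini, Piccoli and Bicchi treated contractive quantized systems in \cite{DPB10}, by means of iterated function systems. In \cite{DPB} they studied linear systems through \emph{left D-invertibility}, a stronger property that involves only the difference of two states. That paper has two main results.
\begin{itemize}
\item \emph{The equivalence} \cite[Theorem 6]{DPB}. The two properties coincide if the entries of the dynamic matrix $A$ are algebraically independent.
\item \emph{The graph criterion} \cite[Theorem 7]{DPB}. Suppose that $A$ has no eigenvalue of modulus one, that an attractor avoids the boundary of a strip, and that no nonzero invariant subspace is hidden from the output. Then left D-invertibility is characterized by the absence of certain long paths in a finite graph.
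\end{itemize}
The scalar equivalence is also proved by Dubbini, Monge and Bicchi \cite{DMB}. We know of no other proofs in arbitrary dimension.

The equivalence is Theorem \ref{th:equiv} below. We keep the idea of \cite{DMB,DPB} of translating both initial states and applying Kronecker's theorem. The linear independence that this requires is obtained in \cite[Proposition 3]{DPB} from a density argument and roots of matrices. Here it follows by setting all columns of $A$ but one to zero. Centring a midpoint replaces the geometry of the doubled system in \cite[Lemma 1]{DPB}.

The graph criterion is Theorem \ref{th:graph}. The argument in \cite{DPB} rests on three quoted theorems about iterated function systems and on a proposition that bounds the orbits in the strip. We use an explicit series and a single inequality instead. The state never has to be bounded, so the hypothesis on invariant subspaces disappears.

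The printed statement of the criterion cannot be kept word for word, since Example \ref{ex} refutes one of its implications. We prove that implication with the waiting time allowed to depend on a bound for the difference of the initial states. The other implication, and both of them for expansive $A$, are proved with the original definition of left D-invertibility. Remark \ref{rem:graph} says how we read the construction of the graph.

The tools are standard. The series \eqref{eq:series} and the estimate behind Lemma \ref{lem} belong to the theory of exponential dichotomies and shadowing \cite{Pal}. Factoring out the unobservable subspace goes back to Kalman \cite{Kal}, and graphs of overlapping words come from symbolic dynamics \cite{LM}. Rational independence of the rows of the powers of almost every matrix was used, for round-off errors, by Vladimirov \cite[Section 4.3]{Vla}.

Section 2 shows the two ideas in dimension one. Sections 3 and 4 set up the system and the graph, and Section 5 proves the theorems. The counterexample is in Section 6, and Section 7 concludes. The Appendix proves the two auxiliary facts, Kronecker's theorem included.

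\section{An illustrative example}

Let $x(n+1)=ax(n)+u(n)$ and $y(n)=\lfloor x(n)\rfloor$, with $x(n)\in\R$.

Two numbers at distance less than $1$ have the same integer part if their midpoint is close enough to $\Z+\frac12$. Adding $t$ to two initial states leaves the difference of the orbits unchanged, and moves their midpoint at time $n$ by $ta^n$. If $a$ is transcendental, Kronecker's theorem lets one value of $t$ centre any finite number of these midpoints. This is the idea of Theorem \ref{th:equiv}.

Two orbits with the same input differ by $w(n)=a^nw(0)$. If $|a|<1$, then $w$ is small long after a time at which a bound for it is known. If $|a|>1$, it is small long before such a time. So bounds at both ends of a long interval force the orbits to be close in the middle, and there we may replace one by the other. This is the idea of Theorem \ref{th:graph}.

\section{Basic setting}

Let $1\le p\le d$, let $\pi:\R^d\to\R^p$ be the projection on the first $p$ coordinates, and let $|\cdot|$ be the maximum norm. As in \cite{DPB}, the system is
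\begin{equation}\label{eq:sys}
x(n+1)=Ax(n)+Bu(n),\qquad y(n)=\lfloor\pi x(n)\rfloor\qquad(n\ge0).
\end{equation}
Here $A$ and $B$ are real matrices, $x(n)\in\R^d$, the input $u(n)$ lies in a finite nonempty set $\cU$ of vectors, and the floor is taken in each coordinate.

For two orbits $x,x'$ with inputs $u,u'$, put $z=x-x'$ and $v=u-u'$. The pairs $(z,v)$ obtained in this way are exactly the solutions of the \emph{difference system}
\begin{equation}\label{eq:diff}
z(n+1)=Az(n)+Bv(n),\qquad v(n)\in\cV=\cU-\cU.
\end{equation}
If $y(n)=y'(n)$, then $z(n)$ lies in the strip
\[S=\{z\in\R^d:|\pi z|<1\}.\]

The input at time $m$ is to be recovered from the outputs at times $m+s,\dots,m+k$. The definitions in \cite{DPB} have $s=1$, while its Proposition 2 and Example 3 use $s=0$. We fix $s\in\{0,1\}$ and treat both cases together.

\begin{Definition}\label{def:uli}
Let $k\ge1$ and $l\ge0$ be integers, and let $0\le r\le\infty$. The system is ULI$(k,l,r)$ if, for any two orbits with $|x(0)-x'(0)|\le r$ and any $m>l$,
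\[u(m)\ne u'(m)\ \Longrightarrow\ y(n)\ne y'(n)\ \text{ for some } n\in[m+s,m+k].\]
It is \emph{uniformly left invertible} (ULI) if it is ULI$(k,l,\infty)$ for some $k,l$. It is \emph{ULI for bounded initial differences} if there is a $k$ such that, for each finite $r$, it is ULI$(k,l,r)$ for some $l$. The number $l$ is the \emph{waiting time}.
\end{Definition}

\section{Background: the attractor and its graph}

In this section $A$ has no eigenvalue of modulus one. Let $P_c$ and $P_e$ be its spectral projections for the eigenvalues inside and outside the unit circle. Negative powers of $A$ are taken on the range of $P_e$. For $v\in\cV^{\Z}$ and $n\in\Z$ set
\begin{equation}\label{eq:series}
z_v(n)=\sum_{j<n}A^{n-1-j}P_cBv(j)-\sum_{j\ge n}A^{n-1-j}P_eBv(j).
\end{equation}
The series converge geometrically, uniformly in $v$. Since $P_c+P_e=I$, the sequence $z_v$ solves \eqref{eq:diff}. The set
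\[\cT=\{z_v(0):v\in\cV^{\Z}\}\]
is compact, being a continuous image of $\cV^{\Z}$. It contains every $z_v(n)$, because shifting $v$ shifts $z_v$. The two terms of \eqref{eq:series} range independently over the attractors of the contractions $z\mapsto Az+P_cBv$ and $z\mapsto A^{-1}(z-P_eBv)$ of the two spectral subspaces. Thus $\cT$ is the attractor of \cite[Section 5.1]{DPB}.

\begin{Definition}
Fix a \emph{depth} $(g,h)$, with integers $g\ge1$ and $h\ge0$, and write
\[W_n(v)=\big(v(n-g),\dots,v(n+h-1)\big).\]
The \emph{cell} of a word $W\in\cV^{g+h}$ is $\{z_v(0):W_0(v)=W\}$. The depth is \emph{resolving} if every cell that meets $S$ is contained in $S$.

The \emph{internal invertibility graph} $IG$ has as vertices the words whose cells are contained in $S$. Whenever $W_n(v)$ and $W_{n+1}(v)$ are vertices, there is an edge from the first to the second, \emph{induced} by $v(n)$. A path with $K\ge1$ edges is \emph{proper} if it has the form
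\begin{equation}\label{eq:path}
W_{m+s}(v),\ \dots,\ W_{m+s+K}(v)\qquad\text{with } v(m)\ne0.
\end{equation}
\end{Definition}

Note that $z_v(n)$ belongs to the cell of $W_n(v)$. Since consecutive words overlap, every path consists of successive words of one sequence $v$. Properness asks for a nonzero input on the first edge if $s=0$, and leading into the first vertex if $s=1$.

\begin{Remark}\label{rem:graph}
For contractive $A$ and $h=0$, this is the graph $IG_{g-1}$ of \cite[Definitions 8 and 9]{DPB}. The formula for the cells given there is written for contractions. The expansive part of $\cT$ comes from the system run backwards, so we code it by future inputs, as \eqref{eq:series} dictates. We understand the depth supplied by \cite[Theorem 3]{DPB} to be a resolving one, and the nonzero input of a proper path to be the one that starts it.
\end{Remark}

\section{Difference system and D-invertibility}

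\begin{Definition}
The system is ULDI$(k,l,r)$ if, for any solution of \eqref{eq:diff} with $|z(0)|\le r$ and any $m>l$,
\[v(m)\ne0\ \Longrightarrow\ z(n)\notin S\ \text{ for some } n\in[m+s,m+k].\]
The terms \emph{uniformly left D-invertible} (ULDI) and \emph{ULDI for bounded initial differences} are derived from this as in Definition \ref{def:uli}.
\end{Definition}

For $s=1$, ULI and ULDI are the notions of \cite[Definitions 3 and 14]{DPB}. We need the following classical fact, whose short proof is recalled in the Appendix.

\begin{Theorem}[Kronecker]\label{th:kron}
If $\vartheta_1,\dots,\vartheta_M\in\R$ are linearly independent over $\Z$, then the points $(t\vartheta_1,\dots,t\vartheta_M)$, $t\in\R$, are dense in $\R^M/\Z^M$.
\end{Theorem}

\begin{Theorem}\label{th:equiv}
Let the $d^2$ entries of $A$ be algebraically independent over $\mathbb Q$. Then, for all $B,\cU,k,l$ and all $r\le\infty$, the system \eqref{eq:sys} is ULI$(k,l,r)$ if and only if it is ULDI$(k,l,r)$. In particular ULI and ULDI are equivalent for these matrices, which form a set of full Lebesgue measure.
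\end{Theorem}

\begin{proof}
The numbers $(A^ne_1)_i$, for $n\ge1$ and $1\le i\le d$, are linearly independent over $\Z$. Indeed, by algebraic independence an integer relation among them is a polynomial identity in the entries of $A$. It therefore survives when the first column of $A$ is replaced by indeterminates $\zeta_1,\dots,\zeta_d$ and the other columns by zero. But then $(A^ne_1)_i$ becomes $\zeta_1^{n-1}\zeta_i$, and these monomials are distinct.

Equal outputs force $z(n)\in S$, so ULDI$(k,l,r)$ implies ULI$(k,l,r)$. Conversely, suppose that the difference $z$ of two orbits violates ULDI$(k,l,r)$ at time $m>l$. Add $te_1$ to both initial states. The inputs and $z$ do not change, while the midpoint $\mu(n)=\frac12(x(n)+x'(n))$ moves by $tA^ne_1$. By Theorem \ref{th:kron} we can choose $t$ and integers $q_{i,n}$ so that the new midpoints satisfy
\[\big|\mu_i(n)-q_{i,n}-\tfrac12\big|<\tfrac12\big(1-|z_i(n)|\big)\qquad(1\le i\le p,\ \ m+s\le n\le m+k),\]
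since the right sides are positive. The $i$-th coordinates of the two new states are $\mu_i(n)\pm\frac12z_i(n)$, and both lie in $]q_{i,n},q_{i,n}+1[$. So the outputs agree on $[m+s,m+k]$, and ULI$(k,l,r)$ fails.

Finally, the excluded matrices lie in the zero sets of countably many nonzero polynomials, and each such set is null.
\end{proof}

\subsection{The graph criterion}

We measure a vector only by what the observed coordinates reveal of it, using the seminorm
\[\|w\|=\max_{0\le j<d}|\pi A^jw|.\]

\begin{Lemma}\label{lem}
If $A$ has no eigenvalue of modulus one, there are $c>0$ and $0<\theta<1$ such that
\[\|A^nw\|\le c\,\theta^n\|w\|+c\,\theta^{N-n}\|A^Nw\|\qquad(w\in\R^d,\ 0\le n\le N).\]
If $A$ is expansive, that is, all its eigenvalues have modulus greater than one, the first term on the right can be omitted.
\end{Lemma}

The proof, a few lines long, is in the Appendix.

\begin{Theorem}\label{th:graph}
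Let $A$ have no eigenvalue of modulus one, and let $\cT\cap\partial S=\emptyset$. Then $(g,h)$ is resolving whenever $g$ and $h$ are large enough. At any resolving depth the following are equivalent:
\begin{itemize}
\item[(i)] the system \eqref{eq:sys} is ULDI for bounded initial differences;
\item[(ii)] $IG$ does not contain arbitrarily long proper paths.
\end{itemize}
Moreover ULDI implies {\rm(ii)}, and for expansive $A$ it is equivalent to {\rm(ii)}.
\end{Theorem}

\begin{proof}
Put $\rho=\max_{\tau\in\cT}\|\tau\|$ and $\delta=\min_{\tau\in\cT}\big||\pi\tau|-1\big|>0$. Then
\begin{equation}\label{eq:gap}
\tau\in\cT,\ \ \|z-\tau\|<\delta\quad\Longrightarrow\quad(z\in S\iff\tau\in S).
\end{equation}
If $W_0(v)=W_0(v')$, then $w=z_v-z_{v'}$ satisfies $w(n+1)=Aw(n)$ for $-g\le n<h$. Lemma \ref{lem} gives
\begin{equation}\label{eq:cell}
\|z_v(0)-z_{v'}(0)\|\le2c\rho(\theta^g+\theta^h).
\end{equation}
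By \eqref{eq:gap}, the depth is resolving once the right side is less than $\delta$.

\emph{(i) implies (ii).} Suppose that (ii) fails, and let $r=\max_{\tau\in\cT}|\tau|$. Given $k$ and $l$, take a proper path \eqref{eq:path} with $K\ge k$, and shift $v$ so that $m=l+1$. Then $|z_v(0)|\le r$, $v(m)\ne0$, and $z_v(n)\in S$ on $[m+s,m+k]$. So ULDI$(k,l,r)$ fails for all $k,l$. This excludes both (i) and ULDI.

\emph{(ii) implies (i).} Choose $K\ge1$ such that no proper path has $K$ edges. Choose $L\ge0$ with $c\theta^L(1+\rho)<\delta/2$, and put $k=s+K+L+d-1$. Given a finite $r$, let
\[R=\max\{\|z-\tau\|:|z|\le r,\ \tau\in\cT\},\]
and choose $l$ with $c\theta^lR<\delta/2$.

Suppose that $(z,v)$ violates ULDI$(k,l,r)$ at time $m>l$. Extend $v$ by zero to negative times and put $w=z-z_v$. Then $w(n)=A^nw(0)$ and $\|w(0)\|\le R$. Let $N=m+s+K+L$. At the times $N,\dots,N+d-1=m+k$ we have $z\in S$ and $z_v\in\cT$, so $\|w(N)\|\le1+\rho$. By Lemma \ref{lem},
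\begin{equation}\label{eq:shadow}
\|w(n)\|\le c\theta^lR+c\theta^L(1+\rho)<\delta\qquad(m+s\le n\le m+s+K).
\end{equation}
For these $n$ we have $z(n)\in S$, hence $z_v(n)\in S$ by \eqref{eq:gap}. As the depth is resolving, each of these $W_n(v)$ is a vertex of $IG$. They form a proper path with $K$ edges, a contradiction.

If $A$ is expansive, the term $c\theta^lR$ is absent from \eqref{eq:shadow}, and the same argument proves ULDI$(k,0,\infty)$.
\end{proof}

Theorems \ref{th:equiv} and \ref{th:graph} combine as follows.

\begin{Corollary}
Under the hypotheses of both theorems, and at any resolving depth, the system is ULI for bounded initial differences if and only if $IG$ does not contain arbitrarily long proper paths.
\end{Corollary}

\begin{Remark}
The bound $r$ served only to bound $\|w(0)\|$. If the outputs also agree at times $0,\dots,d-1$, then $\|w(0)\|\le1+\rho$ automatically. So, in Theorem \ref{th:graph}, condition (ii) gives $k$ and $l$ such that $y(0),\dots,y(m+k)$ determine $u(m)$ for all $m>l$, with no restriction on the initial state.
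\end{Remark}

\begin{Remark}
The test in Theorem \ref{th:graph} is finite. Extending a word $W$ by zeros turns \eqref{eq:series} into a finite sum, and gives a point $\tau_W$ of its cell. Increase $g$ and $h$ until every $\big||\pi\tau_W|-1\big|$ exceeds the right side of \eqref{eq:cell}; this happens because $\delta>0$. The depth is then resolving, and the vertices are the words with $|\pi\tau_W|<1$. If there are $M$ vertices, (ii) fails exactly when some proper path has $M+1$ edges, since such a path contains a cycle after its first edge.
\end{Remark}

\section{Examples}

The first example shows that (i) cannot be replaced by ULDI in general. Hence \cite[Theorem 7]{DPB} is false as printed.

\begin{Example}\label{ex}
Let $d=2$, $p=1$ and
\[A=\frac1{10}\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B=e_1,\qquad\cU=\{0,2\}.\]
The eigenvalues are $\pm\frac1{10}$, and the line $\ker\pi=\R e_2$ is not invariant. We have $\cV=\{0,\pm2\}$ and
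\[\pi z_v(0)=v(-1)+10^{-2}v(-3)+10^{-4}v(-5)+\cdots,\]
which is within $2/99$ of $v(-1)$. So $\cT\cap\partial S=\emptyset$, and all hypotheses of \cite[Theorem 7]{DPB} hold. Every depth is resolving, and $W_0(v)$ is a vertex exactly when $v(-1)=0$. Thus no edge is induced by a nonzero input, and there are no proper paths. Since $A$ is contractive, for $h=0$ these are literally the graphs of \cite{DPB}.

Now take any $m\ge1$. Let $v(m)=2$, let $v$ vanish at all other times, and let $z(0)=-20A^{-m}e_2$. Then $z(m)=-20e_2\in S$, and $z(n)=0$ for all $n>m$. So the system is not ULDI, for either value of $s$. By Theorem \ref{th:graph} it is ULDI for bounded initial differences.
\end{Example}

The second example explains why Theorem \ref{th:equiv} is stated for all $s$ and $r$.

\begin{Example}
Let $s=1$, let $A$ be invertible, and let $\cU$ have at least two elements. Take inputs that differ only at time $m$, and $z(0)=-A^{-m-1}Bv(m)$. The two orbits coincide from time $m+1$ on, so the system is neither ULI nor ULDI. The case $s=1$, $r=\infty$ of Theorem \ref{th:equiv} is therefore degenerate. The substance of the theorem lies in the cases $s=0$ or $r<\infty$.
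\end{Example}

\section{Conclusions}

For algebraically independent entries, the equivalence of ULI and ULDI reduces to Kronecker's theorem and the fact that the monomials $\zeta_1^{n-1}\zeta_i$ are distinct. When no eigenvalue has modulus one and $\cT\cap\partial S=\emptyset$, the graph criterion follows by comparing an orbit with the bounded orbit that has the same input. The criterion characterizes ULDI for bounded initial differences, and ULDI itself when $A$ is expansive.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem}]
By the Cayley--Hamilton theorem, the subspace $\{w:\|w\|=0\}$ is $A$-invariant. On the quotient by this subspace $\|\cdot\|$ is a norm, and $A$ induces a map $F$ whose eigenvalues are among those of $A$. Let $Q_c,Q_e$ be the spectral projections of $F$ for the eigenvalues inside and outside the unit circle. For suitable $c>0$ and $0<\theta<1$, the operators $F^jQ_c$ and $F^{-j}Q_e$ have norm at most $c\theta^j$ for all $j\ge0$. Now take norms in
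\[F^nw=(F^nQ_c)\,w+(F^{-(N-n)}Q_e)\,F^Nw.\]
If $A$ is expansive, then $Q_c=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:kron}]
This is Weyl's argument \cite{Weyl}. The relation
\[\lim_{\Lambda\to\infty}\frac1\Lambda\int_0^\Lambda f(t\vartheta)\,dt=\int_{\R^M/\Z^M}f\]
holds for every character $f$ of the torus by direct integration, because $\nu\cdot\vartheta\ne0$ for $0\ne\nu\in\Z^M$. Trigonometric polynomials are uniformly dense, so it holds for every continuous $f$. Taking a nonzero $f\ge0$ supported in a given nonempty open set shows that some $t\vartheta$ lies in that set.
\end{proof}

\section{Notations}

\begin{itemize}
\item $e_i$: the canonical basis vectors; $\partial S$: the boundary of $S$;
\item $\pi$, $\cU$, $\cV$, $S$, $s$: the output projection, the inputs, their differences, the strip and the offset of the observation window (Section 3);
\item $z_v$, $\cT$, $W_n(v)$, $IG$: the bounded orbit with input $v$, the attractor, the word of $v$ around time $n$ and the graph (Section 4);
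\item $\|\cdot\|$: the seminorm of Section 5.1.
\end{itemize}

\end{document}
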